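# Exact Volume Sampling from One Randomized SVD Sketch with Additive Oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed-point equation that predicts the error of the Randomized Singular Value Decomposition (RSVD) also governs volume sampling, which selects $k$ rows of a matrix with probability proportional to their squared volume. We turn this resemblance into an identity of distributions. For every matrix $A$ of rank at least $k$, one Gaussian sketch $A\Omega$ with $k+p$ columns yields an *exact* volume sample. The oversampling $p$ is drawn in advance from a universal law with median 15 and $\mathbb P(p>t)\le 8/t$. The algorithm makes one pass, uses only the sketch, and never fails. With a fixed width of $k+8+\lceil 8/\varepsilon\rceil$, it samples every subset with the correct probability up to a factor $1\pm\varepsilon$. The earlier bound for this task was $O(k^2\varepsilon^{-2}\log n)$ columns, for a matrix with $n$ rows. We also show that $k-1$ columns do not suffice, and that no rule based only on a Gaussian sketch of bounded width is exact.

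## I. Introduction

The RSVD [2] begins by multiplying a matrix $A$ by a Gaussian matrix $\Omega$. Akhtiamov, Ghane and Hassibi [1] describe its error, for a large sketch size $k$, through the equation
$$\sum_{j=1}^m\frac1{1+\theta\sigma_j^2}=m-k, \tag{1}$$
where $\sigma_1,\dots,\sigma_m$ are the nonzero singular values of $A$. Equation (1) has a second meaning: the determinantal point process (DPP) with likelihood kernel $\theta AA^T$ has expected size $k$. Conditioning that process on its size gives volume sampling, also called the $k$-DPP. This is a central distribution in subset selection and experimental design [4, 18].

We ask whether the RSVD sketch carries enough information to produce a volume sample. At first sight it does not. Volume sampling from a sketch with $k+p$ columns can inflate the probability of a subset by a factor of order $(k/p)^2$.

We show that nearly all of this distortion disappears when two suitably chosen directions are deleted from the sketch. After the deletion, adding one column changes the probability of every subset by a relative amount $O(p^{-2})$, whatever the matrix and whatever $k$. These changes are summable, and randomizing $p$ cancels them exactly.

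## II. Preliminaries

### A. Randomized SVD and volume sampling

Throughout, $A\in\mathbb R^{n\times d}$ has rank $m\ge k\ge1$, and $A_S$ consists of the rows indexed by $S$. A Gaussian matrix has independent $\mathcal N(0,1)$ entries. We write $e_k$ for the $k$-th elementary symmetric polynomial of a vector, or of the eigenvalues of a matrix. The volume sampling distribution is
$$\mathrm{Vol}_k(A)(S)=\frac{\det(A_SA_S^T)}{e_k(AA^T)},\qquad |S|=k .$$

The RSVD projects $A$ onto the range of $Y=A\Omega$. Our first algorithm processes the same sketch differently.

> **Algorithm 1: Volume sampling from a sketch of fixed width**
>
> **Input:** $A$, $k$, and oversampling $p\ge2$. Put $s=k+p$.
>
> 1. Form $Y=A\Omega$ with $\Omega\in\mathbb R^{d\times s}$ Gaussian.
> 2. Draw a Gaussian $\Psi\in\mathbb R^{n\times k}$, and then a uniformly random two-dimensional subspace $\mathcal H$ of $\ker(\Psi^TY)$.
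> 3. Let $H$ and $H_\perp$ be orthonormal bases of $\mathcal H$ and $\mathcal H^\perp$, chosen as functions of $\mathcal H$. Put $X=YH_\perp$ and $Z=YH$.
> 4. Output $S\sim\mathrm{Vol}_k(X)$.

The exact algorithm needs some more notation. Let $\Pi(C)$ be the orthogonal projector onto the kernel of $C$. For $X$ of rank at least $k$, define
$$B(X)=\mathbb E_{S\sim\mathrm{Vol}_k(X)}\,\Pi(X_S).$$
Lemma 2 expresses $B(X)$ through the SVD of $X$.

With $X$ and $Z$ as in Algorithm 1, put $\tilde X=(I-ZZ^\dagger)X$. Since $\Psi^TZ=0$, we have $\Psi^T\tilde X=\Psi^TX$. This matrix has rank $k$ almost surely, so $X$ and $\tilde X$ have rank at least $k$. For $p\ge6$ and $S$ in the support of $\mathrm{Vol}_k(X)$, define
$$h(S)=\frac1{p-2}\,\mathbb E\left[g^T\Pi(X_S)g\;\frac{g^TB(\tilde X)g}{g^TB(X)g}\right],\qquad g\sim\mathcal N(0,I_{s-2}). \tag{2}$$

Finally, set
$$c_p=\frac{(p-4)(p-5)}{p(p-1)},\qquad \delta_p=\frac8{(p-2)(p-4)} .$$
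The sequence $c_p$ increases from $c_5=0$ to $1$. For $p\ge6$, direct calculation gives
$$c_{p-1}=(1-\delta_p)c_p,\qquad c_p\ge1-8/p. \tag{3}$$

> **Algorithm 2: Exact volume sampling from one sketch**
>
> **Input:** $A$ and $k$.
>
> 1. Draw $p\in\{6,7,\dots\}$ with probability $c_p-c_{p-1}$.
> 2. Run steps 1–3 of Algorithm 1 once.
> 3. Draw $S\sim\mathrm{Vol}_k(X)$ and output it with probability
> $$\alpha(S)=\frac{1-(1-\delta_p)h(S)}{2\delta_p}.$$
> Otherwise repeat this step with the same $X$ and $Z$.

### B. Related Works

Volume sampling was introduced in [4]. The closest earlier result is due to Deshpande and Rademacher [5], who used the volume-preserving embeddings of Magen and Zouzias [6].

**Theorem 1 (Theorems 19 and 20 in [5]).** *Volume sampling from a Gaussian sketch $A\Omega$ with $O(k^2\varepsilon^{-2}\log n)$ columns gives $(1+\varepsilon)$-approximate volume sampling from $A$.*

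The same embeddings were applied to $k$-DPPs in [7]. Our results differ from earlier work in the following ways.

1. **Additive oversampling.** Theorem 1 preserves every volume, so one successful sketch serves many samples. We preserve the law of the output, with the randomness of $\Omega$ included. Each independent sample uses its own sketch, and $k+O(1/\varepsilon)$ columns suffice.
2. **Access to the matrix.** Fast DPP samplers such as [8, 9] preprocess the input and then read selected rows or kernel entries. Our algorithms see only $A\Omega$. The one-pass algorithm of [10] implements adaptive sampling, which is a different distribution.
3. **The target distribution.** Adaptive randomized pivoting [11, 12], run on an RSVD basis, draws a volume sample of the sketch. We draw a volume sample of $A$.
4. **Identities at finite size.** The formula in [1] is asymptotic. The same fixed point appears in [3], with an error term controlled by the stable rank. Our error formulas are exact for every spectrum.

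We borrow three ideas. Weighting a Wishart law by its determinant adds two degrees of freedom; Dereziński, Warmuth and Hsu [13] used this to generate volume-rescaled Gaussian designs when $k$ equals the dimension. Removing bias through a randomly selected term of a telescoping series is due to McLeish and to Rhee and Glynn [15]. Arranging for all the terms to be nonnegative is the principle behind the Bernoulli factories of Nacu and Peres [14]. The new ingredients are the deletion step and the dimension-free comparison in Lemma 1.

## III. Main Results

### A. Main Theorems

**Theorem 2 (Exact volume sampling).** *For every $A$ and every $k\le\operatorname{rank}(A)$, the output of Algorithm 2 has law exactly $\mathrm{Vol}_k(A)$. The algorithm uses one Gaussian sketch with $k+p$ columns, where*
$$\mathbb P(p>t)\le 8/t\qquad\text{for every integer }t\ge1 .$$
*Each execution of step 3 produces an output with probability $1/2$.*

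**Theorem 3 (Fixed width).** *For every $A$, every $k\le\operatorname{rank}(A)$, every $p\ge6$ and every $k$-subset $S$,*
$$c_p\,\mathrm{Vol}_k(A)(S)\ \le\ \mathbb P(\text{Algorithm 1 outputs }S)\ \le\ c_p^{-1}\,\mathrm{Vol}_k(A)(S).$$
*In particular, $p\ge8+8/\varepsilon$ gives relative error at most $\varepsilon$ for every subset.*

**Remark 1.** The columns of $Y$ are independent $\mathcal N(0,K)$ vectors with $K=AA^T$, and neither algorithm uses $\Omega$ after forming $Y$. Theorem 2 therefore converts $k+p$ observations of a centered Gaussian vector into an exact $k$-DPP sample whose kernel is the *unknown* covariance.

**Remark 2.** Given $s$, the work after sketching is $O(ns^2+s^3)$ in expectation. Here SVDs and DPP sampling [18] are counted at their usual cost, and Remark 3 shows that $h$ need not be evaluated. The law of $p$ has infinite mean. However, when $k+p>d$ one can read $A$ with $d$ products and simulate the sketch. The expected number of matrix–vector products is then at most
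$$k+\sum_{t=0}^{d-1}\mathbb P(p>t)\le k+9+8\ln d .$$

The next result explains the leading term $k$, the random width and the deletion step.

**Proposition 1.**

1. *Let $n>k=d$, and let $\Omega$ have $k-1$ columns and any law independent of $A$. Every rule that selects $k$ rows from $(\Omega,A\Omega)$ has worst-case total variation distance at least $1-k/n$ from $\mathrm{Vol}_k(A)$.*
2. *For any fixed $k$ and $s$, no rule that sees only a Gaussian sketch $Y$ with at most $s$ columns outputs $\mathrm{Vol}_k(A)$ for every $A$.*
3. *For a Gaussian sketch with $s\ge k+2$ columns,*
$$\sup_{A,S}\frac{\mathbb E\,\mathrm{Vol}_k(A\Omega)(S)}{\mathrm{Vol}_k(A)(S)}\ \ge\ \frac{s(s-1)}{(s-k)(s-k-1)} .$$
*Thus sampling directly from the sketch needs at least of order $k/\varepsilon$ columns for relative error $\varepsilon$.*

### B. Implications

For $k<m$, let $\theta_k>0$ solve (1). The error predicted in [1] is $\tilde\Theta(k)=k/\theta_k$. Put $\tilde\Theta(m)=0$. As in [1], a filter $\chi$ acts on the nonzero singular values of $A$.

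Algorithm 2 also provides a randomized truncation rule for the RSVD. Draw $p$ as in step 1 and form $Y=\chi(A)\Omega$. Let $U$ contain the left singular vectors of $Y$ with nonzero singular values. Run the rest of Algorithm 2 on $U^TY$ in place of $Y$, and let $Q$ consist of the $k$ columns of $U$ indexed by the output.

**Corollary 1.** *Let $k<m$.*

- **(Row selection.)** *The output of Algorithm 2 satisfies*
$$\tilde\Theta(k+1)\ \le\ \mathbb E\|A-AA_S^\dagger A_S\|_F^2=(k+1)\frac{e_{k+1}(AA^T)}{e_k(AA^T)}\ \le\ \tilde\Theta(k).$$
- **(Filtered RSVD.)** *Suppose $\operatorname{rank}\chi(A)\ge k$. Put $w_j=\chi(\sigma_j)^2$, and let $w_{-j}$ omit the $j$-th entry. Then*
$$\mathbb E\|A-QQ^TA\|_F^2=\sum_{j=1}^m\sigma_j^2\,\frac{e_k(w_{-j})}{e_k(w)} .$$
*For $\chi(x)=x$, this equals the row selection error above.*

## IV. Our Approach

### A. Comparing consecutive sketch widths

For a fixed matrix $Y$ of rank at least $k$, let $D(Y)$ be the output law of steps 2–4 of Algorithm 1. The key lemma compares $D(Y)$ with the law obtained after first discarding a uniformly random direction.

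**Lemma 1.** *Fix $Y\in\mathbb R^{n\times s}$ of rank at least $k$, where $s=k+p$ and $p\ge6$. Let $O\in\mathbb R^{s\times(s-1)}$ be uniformly random with orthonormal columns. Then*
$$\mathbb E_O\,D(YO)(S)=\mathbb E_{\mathcal H}\big[\mathrm{Vol}_k(X)(S)\,h(S)\big], \tag{4}$$
*where the product is zero outside the support of $\mathrm{Vol}_k(X)$. Moreover, for almost every $\mathcal H$,*
$$\sum_S\mathrm{Vol}_k(X)(S)\,h(S)=1,\qquad |h(S)-1|\le\delta_p\quad\text{on that support}. \tag{5}$$

*Proof.* We use Lemmas 2–4 from the Appendix. Write
$$\nu=p-2,\qquad \Gamma=\Psi^TY,\qquad B=B(X),\qquad \tilde B=B(\tilde X),\qquad \Pi=\Pi(X_S).$$
The last three matrices lie between $0$ and $I$ and have trace $\nu$.

*Step 1: exchanging the two deletions.* Represent the normal to the range of $O$ as $u=g/\|g\|$, with $g\sim\mathcal N(0,I_s)$. Running the algorithm on $YO$ amounts to choosing a uniform plane $\mathcal H$ in $\ker\Gamma\cap g^\perp$ and sampling from
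$$\mathrm{Vol}_k\big(Y(I-HH^T-uu^T)\big).$$

Condition on $\Gamma$, and split $g=g_1+g_2$ with $g_1\in\ker\Gamma$ and $g_2\perp\ker\Gamma$. By rotational invariance within $\ker\Gamma$, the plane $\mathcal H$ is uniform in $\ker\Gamma$. Thus $(\Gamma,\mathcal H)$ has the same law as when the algorithm is run on $Y$.

Given $(\Gamma,\mathcal H)$, the direction of $g_1$ is uniform in the $\nu$-dimensional space $\ker\Gamma\cap\mathcal H^\perp$. Its squared length is an independent $\chi^2_{\nu+2}$ variable, and $g_2$ remains an independent standard Gaussian. The $\chi^2_{\nu+2}$ density is $x/\nu$ times the $\chi^2_\nu$ density. Hence, in the coordinates $H_\perp$, the vector $g$ has density
$$g^T\Pi(\Gamma H_\perp)g/\nu$$
with respect to $\mathcal N(0,I_{s-2})$. By Lemma 3, its density given $\mathcal H$ alone is $g^T\tilde Bg/\nu$.

In the same coordinates, Lemma 2 shows that the probability of outputting $S$ is
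$$\mathrm{Vol}_k\big(X(I-uu^T)\big)(S)=\mathrm{Vol}_k(X)(S)\,\frac{g^T\Pi g}{g^TBg}.$$
Integrating over $g$ and then over $\mathcal H$ gives (4).

*Step 2: normalization.* Averaging $\Pi(X_S)$ over $S\sim\mathrm{Vol}_k(X)$ gives $B$. The average of (2) is therefore $\operatorname{tr}(\tilde B)/\nu=1$.

*Step 3: the uniform bound.* Put $\Delta=\tilde B-B$. Since $\mathbb E\,g^T\Pi g=\nu$,
$$h(S)-1=\frac1\nu\,\mathbb E\,\frac{(g^T\Pi g)(g^T\Delta g)}{g^TBg}.$$
Insert $1/x=\frac12\int_0^\infty e^{-\tau x/2}d\tau$ and set $G_\tau=(I+\tau B)^{-1}$. The formula for Gaussian fourth moments gives
$$h(S)-1=\frac1{2\nu}\int_0^\infty\sqrt{\det G_\tau}\,\Big[\operatorname{tr}(\Pi G_\tau)\operatorname{tr}(\Delta G_\tau)+2\operatorname{tr}(\Delta G_\tau\Pi G_\tau)\Big]d\tau. \tag{6}$$

For $b\in[0,1]$ we have $1+\tau b\ge(1+\tau)^b$, so $\det G_\tau\le(1+\tau)^{-\nu}$. As $\nu>2$, this also justifies the exchange of integrals.

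Next, $\operatorname{tr}\Delta=0$, and
$$0\preceq I-G_\tau\preceq\frac{\tau}{1+\tau}I,\qquad 0\preceq G_\tau\Pi G_\tau\preceq I .$$
Lemma 4 therefore yields
$$|\operatorname{tr}(\Delta G_\tau)|\le\frac{2\tau}{1+\tau},\qquad |\operatorname{tr}(\Delta G_\tau\Pi G_\tau)|\le2 .$$
Together with $0\le\operatorname{tr}(\Pi G_\tau)\le\nu$, these bounds give
$$|h(S)-1|\le\frac1{2\nu}\int_0^\infty(1+\tau)^{-\nu/2}\Big[\frac{2\nu\tau}{1+\tau}+4\Big]d\tau. \tag{7}$$
Each of the two terms in brackets contributes $8/(\nu-2)$ to the integral. The right side thus equals $8/(\nu(\nu-2))=\delta_p$. ∎

### B. Proof of Theorems 2 and 3

Let $q_p$ be the output law of Algorithm 1 with oversampling $p$. We first show that
$$q_p\longrightarrow\mathrm{Vol}_k(A)\qquad\text{as }p\to\infty. \tag{8}$$
The plane $\mathcal H$ is uniform in a $p$-dimensional space, so
$$\mathbb E\|Z\|_F^2\le\frac2p\,\mathbb E\|Y\|_F^2=\frac{2s}p\|A\|_F^2 .$$
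By the law of large numbers, $XX^T/s=(YY^T-ZZ^T)/s$ converges in probability to $AA^T$. Volume sampling probabilities are bounded and scale invariant, and they are continuous in the Gram matrix wherever $e_k>0$. This proves (8).

The matrix $\Omega O$ is Gaussian with one column fewer than $\Omega$. Averaging (4) over $Y=A\Omega$ gives, for $p\ge6$,
$$q_p(S)=\mathbb E\big[\mathrm{Vol}_k(X)(S)\big],\qquad q_{p-1}(S)=\mathbb E\big[\mathrm{Vol}_k(X)(S)\,h(S)\big]. \tag{9}$$
Both expectations refer to the sketch with $k+p$ columns.

*Proof of Theorem 3.* By (5) and (9), for every $j\ge7$,
$$(1-\delta_j)\,q_j(S)\le q_{j-1}(S)\le(1+\delta_j)\,q_j(S)\le\frac{q_j(S)}{1-\delta_j}.$$
Iterating over $j=p+1,\dots,L$ and using (3), we obtain
$$\frac{c_p}{c_L}\,q_L(S)\le q_p(S)\le\frac{c_L}{c_p}\,q_L(S).$$
Now let $L\to\infty$ and apply (8). If $p\ge8+8/\varepsilon$, then $c_p\ge1/(1+\varepsilon)$ by (3), which gives the last assertion. ∎

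*Proof of Theorem 2.* By (5),
$$\delta_p^2\le1-(1-\delta_p)h(S)\le2\delta_p-\delta_p^2 ,$$
so $\alpha(S)\in[0,1]$. Also by (5), the mean of $\alpha$ under $\mathrm{Vol}_k(X)$ is exactly $1/2$. Given $p$, $Y$ and $\mathcal H$, the output law is therefore $2\alpha(S)\mathrm{Vol}_k(X)(S)$.

By (9), the output law given only $p$ is
$$\frac{q_p-(1-\delta_p)\,q_{p-1}}{\delta_p}.$$
The value $p$ is drawn with probability $c_p-c_{p-1}=\delta_pc_p$. Hence the unconditional law is
$$\sum_{p\ge6}\big(c_pq_p-c_{p-1}q_{p-1}\big)=\lim_{L\to\infty}c_Lq_L=\mathrm{Vol}_k(A),$$
where we used $c_5=0$ and (8).

Finally, $\mathbb P(p>t)=1-c_t\le8/t$ for $t\ge6$, and the bound is trivial for smaller $t$. ∎

**Remark 3.** No quadrature is needed. Let $\varphi$ and $\psi$ be the integrands in (6) and (7), including the factor $1/(2\nu)$. Then $\psi/\delta_p$ is an equal mixture of two beta prime densities. In each execution of step 3, draw $\tau$ from this density and replace $h(S)$ by $1+\delta_p\varphi(\tau)/\psi(\tau)$. This variable lies in $[1-\delta_p,1+\delta_p]$ and has mean $h(S)$. Since $\alpha$ is affine in $h$, the output law is unchanged.

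## V. Conclusion and Future Work

The sketch formed by the RSVD suffices for exact volume sampling. The extra columns it needs have a law that depends on neither $k$, the dimensions nor the spectrum. As a consequence, the fixed point of [1] describes the error of a one-pass row selection algorithm, for every matrix, to within one unit of $k$.

Some questions remain open. Proposition 1 shows that the oversampling must be unbounded, but we do not know whether a universal law with finite mean is possible. The deletion step relies on rotational invariance, so sparse sketches would need a different argument. Our analysis also assumes exact arithmetic.

## VI. Appendix

### A. Technical Lemmata

**Lemma 2.** *Let $C\in\mathbb R^{k\times N}$ have rank $k$, let $X\in\mathbb R^{n\times N}$ have rank at least $k$, and let $u\in\mathbb R^N$ be a unit vector. Then*
$$\det\big(C(I-uu^T)C^T\big)=\det(CC^T)\,u^T\Pi(C)u,$$
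$$e_k\big(X(I-uu^T)X^T\big)=e_k(XX^T)\,u^TB(X)u .$$
*Moreover, $0\preceq B(X)\preceq I$ and $\operatorname{tr}B(X)=N-k$. If $X^TX$ has orthonormal eigenvectors $v_j$ and eigenvalues $\mu_j$, then*
$$B(X)=\sum_{j=1}^N\frac{e_k(\mu_{-j})}{e_k(\mu)}\,v_jv_j^T .$$

*Proof.* The first identity is the matrix determinant lemma. Summing it over $C=X_S$ gives the second, since rank-deficient subsets contribute zero. The bounds and the trace follow because $B(X)$ is an average of projectors of rank $N-k$.

The second identity shows that $B(X)$ is unchanged by left rotations of $X$. We may therefore take the nonzero rows of $X$ to be $\sqrt{\mu_j}\,v_j^T$. The last formula then follows from the definition of $B(X)$. ∎

**Lemma 3.** *Fix $Y\in\mathbb R^{n\times s}$ of rank $r\ge k$, with $s\ge k+2$. In steps 2–3 of Algorithm 1, with $\Gamma=\Psi^TY$,*
$$\mathbb E\big[\Pi(\Gamma H_\perp)\,\big|\,\mathcal H\big]=B(\tilde X).$$

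*Proof.* Put $\Gamma'=\Gamma H_\perp$ and $M=Y^TY$. The rows of $\Gamma$ are independent $\mathcal N(0,M)$ vectors, and $\Gamma=\Gamma'H_\perp^T$.

*Case $r=s$.* Suppose first that $M=I$. The law of $(\Gamma,\mathcal H)$ is then invariant under rotations of $\mathbb R^s$. Hence $\Gamma\Gamma^T=\Gamma'\Gamma'^T$ is independent of $\mathcal H$, and it is Wishart with $s$ degrees of freedom.

Given $\mathcal H$, the law of $\Gamma'$ is invariant under right rotations, so it is determined by the law of this Gram matrix. The Wishart densities with $s$ and $s-2$ degrees of freedom have a ratio proportional to the determinant. Thus the conditional density of $\Gamma'$ is proportional to
$$\det(\Gamma'\Gamma'^T)\exp\big(-\tfrac12\operatorname{tr}\Gamma'\Gamma'^T\big).$$
This is a form of the Blaschke–Petkantschin formula.

For general $M\succ0$, the joint law of $(\Gamma,\mathcal H)$ is multiplied by a constant times $\exp(-\frac12\operatorname{tr}\Gamma(M^{-1}-I)\Gamma^T)$. The conditional density of $\Gamma'$ becomes proportional to
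$$\det(\Gamma'\Gamma'^T)\exp\big(-\tfrac12\operatorname{tr}\Gamma'H_\perp^TM^{-1}H_\perp\Gamma'^T\big).$$
By the Schur complement formula,
$$(H_\perp^TM^{-1}H_\perp)^{-1}=X^TX-X^TZ(Z^TZ)^{-1}Z^TX=\tilde X^T\tilde X .$$
So $\Gamma'$ has the law of $W\tilde X$ weighted by its Gram determinant, where $W\in\mathbb R^{k\times n}$ is Gaussian.

Cauchy–Binet gives $\mathbb E\det(WKW^T)=k!\,e_k(K)$ for every $K\succeq0$. With Lemma 2, it follows that for every unit vector $u$,
$$\mathbb E\big[u^T\Pi(\Gamma')u\,\big|\,\mathcal H\big]=\frac{\mathbb E_W\det\big(W\tilde X(I-uu^T)\tilde X^TW^T\big)}{\mathbb E_W\det\big(W\tilde X\tilde X^TW^T\big)}=u^TB(\tilde X)u .$$

For the remaining cases, note that $Y$ has rank $r-k$ on $\ker\Gamma$. Hence, almost surely,
$$\operatorname{rank}Z=\min(2,r-k),\qquad \operatorname{rank}\tilde X=r-\operatorname{rank}Z .$$

*Case $r\le k+1$.* Here $\tilde X$ has rank $k$, so $\Gamma'=\Psi^T\tilde X$ has the same kernel as $\tilde X$. Both $\Pi(\Gamma')$ and $B(\tilde X)$ equal the projector onto that kernel.

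*Case $k+2\le r<s$.* The claim is equivalent to
$$\mathbb E\Big[f(\mathcal H)\,H_\perp\big(\Pi(\Gamma')-B(\tilde X)\big)H_\perp^T\Big]=0$$
for all continuous $f$. The integrand is bounded and does not depend on the choice of bases. As a function of $(Y,\Gamma,\mathcal H)$, it is continuous wherever $\Gamma$ has rank $k$, $Z$ has rank $2$, and $\tilde X$ has rank at least $k$.

Append the rows of $\eta I_s$ to $Y$ and apply the first case. As $\eta\to0$, the pair $(\Gamma,\mathcal H)$ converges in law, and the three rank conditions hold almost surely in the limit. The identity therefore passes to the limit. ∎

The next lemma uses one published fact. Volume sampling distributions are strongly Rayleigh [16, 17], and hence negatively associated [16]. In particular, if $S\sim\mathrm{Vol}_k(X)$, then
$$\operatorname{Cov}\big(\mathbf 1_{i\in S},\,f(S\setminus\{i\})\big)\le0 \tag{10}$$
for every index $i$ and every increasing set function $f$.

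**Lemma 4.** *Let $\tilde X=(I-P)X$ have rank at least $k$, where $P$ is an orthogonal projector of rank at most two. Then, for every $0\preceq C\preceq I$,*
$$\big|\operatorname{tr}\big((B(\tilde X)-B(X))\,C\big)\big|\le2 .$$

*Proof.* By Lemma 2 we may rotate on the left, so that $\tilde X$ is obtained from $X$ by setting at most two rows to zero.

Setting row $i$ to zero conditions a volume sample on $i\notin S$. By (10), the conditioned sample stochastically dominates $S\setminus\{i\}$. Strassen's theorem then couples the two so that the first contains the second.

Applying this once for each zeroed row couples $S\sim\mathrm{Vol}_k(X)$ and $\tilde S\sim\mathrm{Vol}_k(\tilde X)$ so that $R=S\cap\tilde S$ has at least $k-2$ elements. Note that $\tilde X_{\tilde S}=X_{\tilde S}$. Both $\Pi(X_R)-\Pi(X_S)$ and $\Pi(X_R)-\Pi(X_{\tilde S})$ are projectors of rank at most two, so their traces against $C$ lie in $[0,2]$. Subtracting and taking expectations proves the lemma. ∎

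### B. Proof of Proposition 1

*Part 1.* Take
$$A=W(I-vv^T)+\eta\,\mathbf e_iv^T,$$
where $W\in\mathbb R^{n\times k}$ is Gaussian, $v$ is a uniform unit vector and $i$ is a uniform index. This matrix has rank $k$ almost surely. All rows except the $i$-th lie in $v^\perp$, so every volume sample contains $i$.

After discarding redundant columns, assume that $\Omega$ has independent columns. Almost surely $v\notin\operatorname{range}\Omega$, so $(I-vv^T)\Omega$ also has independent columns. Given $(v,\Omega,i)$, the sketch is then a nondegenerate Gaussian with mean $\eta\,\mathbf e_iv^T\Omega$.

As $\eta\to0$, its law converges in total variation to one that does not depend on $i$. The probability that the rule selects $i$ therefore tends to $k/n$, which proves the claim.

*Part 2.* A rule may ignore columns, so assume that it sees exactly $s$. Take $n=k+s+1$ and $K=AA^T\succ0$. Let $F(K)$ be the probability that the rule outputs $\{1,\dots,k\}$.

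The Fourier transform of the density of $Y$ is $\exp(-\frac12\operatorname{tr}K\Xi\Xi^T)$, where $\Xi\in\mathbb R^{n\times s}$. On it, the operator
$$\partial_{ij}=\tfrac12(1+\mathbf 1_{i=j})\,\frac{\partial}{\partial K_{ij}}$$
acts as multiplication by $-\frac12(\Xi\Xi^T)_{ij}$. Since $\Xi\Xi^T$ has rank at most $s$, the operator $\mathcal D=\det(\partial_{ij})_{i,j>k}$ of order $s+1$ annihilates the density. Differentiating under the integral gives $\mathcal DF=0$.

Now suppose the rule is exact. Take $K=\operatorname{diag}(L,\dots,L,1)\oplus C$, with first block of size $k$. As $L\to\infty$,
$$F(K)=\frac{L^{k-1}}{e_k(K)}\longrightarrow\frac1{1+\operatorname{tr}C},$$
and all derivatives in $C$ converge as well. But
$$\mathcal D\,\frac1{1+\operatorname{tr}C}=\frac{(-1)^{s+1}(s+1)!}{(1+\operatorname{tr}C)^{s+2}}\ne0,$$
a contradiction.

*Part 3.* Take $A=I_k\oplus\eta I_k$. Let $T$ be the first $k$ indices and $S$ the last $k$. The ratio in question equals
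$$e_k(AA^T)\;\mathbb E\,\frac{\det(\Omega_S\Omega_S^T)}{e_k(YY^T)} .$$
As $\eta\downarrow0$, the first factor tends to $1$ and $e_k(YY^T)$ decreases to $\det(\Omega_T\Omega_T^T)$. The two Gram determinants are independent. Each is a product of independent $\chi^2$ variables with $s,s-1,\dots,s-k+1$ degrees of freedom. By monotone convergence, the ratio tends to
$$\prod_{j=0}^{k-1}\frac{s-j}{s-j-2}=\frac{s(s-1)}{(s-k)(s-k-1)}. \qquad\blacksquare$$

### C. Proof of Corollary 1

**Row selection.** The squared distance from row $i\notin S$ to the row space of $A_S$ is the ratio of the Gram determinants of $S\cup\{i\}$ and $S$. By Theorem 2, summing over $i$ and $S$ as in [4] gives the expected error
$$V_k=(k+1)\frac{e_{k+1}(w)}{e_k(w)},\qquad w_j=\sigma_j^2 .$$

Put $t_j=e_{k-1}(w_{-j})/e_k(w_{-j})$. Then $e_k(w_{-j})/e_k(w)=1/(1+t_jw_j)$, so
$$\sum_j\frac1{1+t_jw_j}=m-k,\qquad \sum_j\frac{w_j}{1+t_jw_j}=V_k. \tag{11}$$
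By Newton's inequalities, $e_k/e_{k-1}$ is nondecreasing in each variable. Hence $t_i\ge t_j$ whenever $w_i\ge w_j$, and $t_j\ge e_{k-1}(w)/e_k(w)$ for all $j$.

By (1) and (11), the differences
$$\frac1{1+t_jw_j}-\frac1{1+\theta_kw_j}$$
sum to zero. As $w_j$ increases, they change sign at most once, from positive to negative. Their $w$-weighted sum is therefore nonpositive, which gives
$$V_k\le\sum_j\frac{w_j}{1+\theta_kw_j}=\frac k{\theta_k}=\tilde\Theta(k).$$

The zero sum also forces $\theta_k\ge\min_jt_j\ge e_{k-1}(w)/e_k(w)$, that is, $\tilde\Theta(k)\le V_{k-1}$. Applying this with $k+1$ in place of $k$ gives the lower bound. When $k+1=m$ the lower bound is trivial.

**Filtered RSVD.** Fix $p$ and $Y$, and write $Y=UY_0$ with $Y_0=U^TY$. By (4), the output law of Algorithm 2 given $Y$ is
$$R(Y)=\frac{D(Y)-(1-\delta_p)\,\mathbb E_OD(YO)}{\delta_p}.$$
Both laws in the numerator have the form $\mathbb E_P\mathrm{Vol}_k(YP)$ for a random orthogonal projector $P$ on $\mathbb R^s$. The law of $P$ depends only on $Y^TY=Y_0^TY_0$, and it is invariant under reflection in any right singular vector of $Y$.

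By Cauchy–Binet,
$$\det(Y_SPY_S^T)=\sum_{J,J'}\det(U_{S,J})\det(U_{S,J'})\det\big((Y_0)_JP(Y_0)_{J'}^T\big).$$
Each such reflection flips the sign of one row of $Y_0$ and preserves $e_k(YPY^T)$. The terms with $J\ne J'$ therefore average to zero, and
$$R(Y)(S)=\sum_J\det(U_{S,J})^2\,R(Y_0)(J).$$
Theorem 2 now gives
$$\mathbb E\det(Q_S)^2=\mathrm{Vol}_k(\chi(A))(S).$$

The construction of $Q$ commutes with left rotations. We may therefore assume that the left singular vectors of $A$ are coordinate vectors. Since $\|Q^T\mathbf e_j\|^2=\sum_{S\ni j}\det(Q_S)^2$, we get
$$1-\mathbb E\|Q^T\mathbf e_j\|^2=\frac{e_k(w_{-j})}{e_k(w)},\qquad w_j=\chi(\sigma_j)^2 .$$
Multiplying by $\sigma_j^2$ and summing proves the formula. For $\chi(x)=x$, it equals $V_k$ by (11). ∎

## References

[1] D. Akhtiamov, R. Ghane and B. Hassibi. A precise performance analysis of the randomized singular value decomposition. arXiv preprint, October 2025.

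[2] N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

[3] M. Dereziński, F. Liang, Z. Liao and M. W. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. *NeurIPS*, 2020.

[4] A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.

[5] A. Deshpande and L. Rademacher. Efficient volume sampling for row/column subset selection. *FOCS*, 2010. arXiv:1004.4057.

[6] A. Magen and A. Zouzias. Near optimal dimensionality reductions that preserve volumes. *APPROX–RANDOM*, 2008.

[7] J. Gillenwater, A. Kulesza and B. Taskar. Discovering diverse and salient threads in document collections. *EMNLP*, 2012.

[8] M. Dereziński. Fast determinantal point processes via distortion-free intermediate sampling. *COLT*, 2019. arXiv:1811.03717.

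[9] N. Anari, Y. P. Liu and T.-D. Vuong. Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence. *FOCS*, 2022.

[10] S. Mahabadi, I. Razenshteyn, D. P. Woodruff and S. Zhou. Non-adaptive adaptive sampling on turnstile streams. *STOC*, 2020.

[11] A. Cortinovis and D. Kressner. Adaptive randomized pivoting for column subset selection, DEIM, and low-rank approximation. arXiv preprint, 2024.

[12] E. N. Epperly. Adaptive randomized pivoting and volume sampling. arXiv:2510.02513, 2025.

[13] M. Dereziński, M. K. Warmuth and D. Hsu. Correcting the bias in least squares regression with volume-rescaled sampling. *AISTATS*, 2019.

[14] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 2005.

[15] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

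[16] J. Borcea, P. Brändén and T. M. Liggett. Negative dependence and the geometry of polynomials. *Journal of the American Mathematical Society*, 2009.

[17] N. Anari, S. Oveis Gharan and A. Rezaei. Monte Carlo Markov chain algorithms for sampling strongly Rayleigh distributions and determinantal point processes. *COLT*, 2016.

[18] A. Kulesza and B. Taskar. Determinantal point processes for machine learning. *Foundations and Trends in Machine Learning*, 2012.
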